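# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR AN AGE-STRUCTURED SYSTEM WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the first order optimality condition of Bonnans and Gianatti, including the regularity of the costate, for an age-structured abstract parabolic equation with finitely many linear state constraints. The operator is bounded, semicoercive and $C^1$ in the control, the control set is convex, and the weights in the constraints belong to $W(0,A)$. The cost integrands are $C^1$ and satisfy growth bounds. For the terminal costs this bound is not written in the original statement, and we show that it cannot be omitted. With $\min(t,a)$ as time variable, the state equation becomes a single standard parabolic equation. The rest follows from one integration by parts formula and one separation of convex sets.

**Keywords.** Age-structured systems, optimal control, state constraints, costate, Gelfand triple

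**AMS subject classifications.** 49K20, 49K27, 35K90, 92D25

## 1. INTRODUCTION

Age-structured equations describe populations whose members grow older while they move, die or are harvested. Their well-posedness is classical, see [11, 14]. Necessary conditions for their optimal control are given in [6, 10] for models without diffusion, and in [13] for mixed state-control constraints. The recent work [15] treats bilinear control with diffusion and control bounds.

Pure state constraints for a general parabolic operator were studied by Bonnans and Gianatti [3]. Their main result is a first order optimality condition with a regular alternative costate [3, Theorem 4.8], which rests on the well-posedness of the state equation [3, Theorem 3.7]. They solve the equation on each characteristic, glue the solutions by a measurability lemma, and obtain estimates from a trace theorem and Grönwall's lemma. They then use the implicit function theorem, a direct estimate for the continuity of the constraints, an integration by parts formula with a function of bounded variation, proved on three regions, and an abstract multiplier theorem from [5].

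In this work we prove both results in three steps.

1. In the variable $\sigma=\min(t,a)$, the initial and birth data together form one initial condition. A single application of Lions' theorem then gives a solution and its estimate, with no gluing.
2. The weight $\xi_i(a)$ of a state constraint is an admissible test function in the ordinary integration by parts formula. This shows that the constraint is absolutely continuous in time. Integrating the same formula against the multiplier gives the duality relation for the costate. These two observations replace Lemmas 4.3 and 4.4 of [3].
3. The multipliers come from separating two convex sets, for which directional derivatives suffice.

Besides basic measure theory and functional analysis, we use only the textbook facts on standard parabolic equations stated in the Appendix.

Several ingredients are borrowed. Characteristics are the usual tool in this field, although we have not seen the reduction of step 1 elsewhere. The separation argument is that of Dubovitskii and Milyutin [9]. The alternative costate is taken from [3], and was introduced for parabolic problems by Bonnans and Jaisson [4]. Without age structure, the absolute continuity of the constraint is used in the same way in [1, Lemma 3.2]. A state space whose norm includes the birth trace appears in [15].

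Our hypotheses follow from those of [3], except for a linear growth bound on the derivatives of the terminal costs, without which the statement is false (Remark 4.5). We also correct two misprints in the statement (Remark 4.6) and the choice of the state space (Remark 3.3). All references to [3] concern the first preprint version; we have not consulted the journal version.

Section 2 states the problem. Section 3 solves the state equation, and Section 4 proves the optimality condition.

## 2. OPTIMAL CONTROL PROBLEM

Let $(V,H,V^*)$ be a Gelfand triple of real separable Hilbert spaces, with scalar product $(\cdot,\cdot)$ in $H$ and duality product $\langle\cdot,\cdot\rangle$ between $V^*$ and $V$. Fix $T,A>0$ and a Banach space $U$. Put
$$D:=(0,T)\times(0,A),\qquad \mathcal U:=L^\infty(D;U),\qquad \partial y:=y_t+y_a .$$
The data are $f\in L^2(D;V^*)$, $y_0\in L^2(0,A;H)$, $y_1\in L^2(0,T;H)$, weights $\xi_i$, real numbers $M_i$, and a convex set $K_{\mathcal U}\subset\mathcal U$. The problem is to minimize
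$$J(u,y):=\int_D\ell(t,a,u,y)\,da\,dt+\int_0^A h_0(y(T,a))\,da+\int_0^T h_1(y(t,A))\,dt \tag{1}$$
over $u\in K_{\mathcal U}$, subject to the state equation
$$\partial y+\mathcal A(t,a,u(t,a))y=f\ \text{ in }L^2(D;V^*),\qquad y(0,\cdot)=y_0,\qquad y(\cdot,0)=y_1, \tag{2}$$
and the state constraints
$$(G_iy)(t):=\int_0^A(\xi_i(a),y(t,a))\,da\le M_i,\qquad t\in[0,T],\quad i=1,\dots,r. \tag{3}$$
A *local solution* is a feasible control that is optimal among the feasible controls in some neighbourhood of it in $\mathcal U$. The assumptions on $\mathcal A$, $\xi_i$, $\ell$, $h_0$ and $h_1$ are listed in Section 4.

## 3. AGE-STRUCTURED STATE SYSTEM

Throughout this section, $\mathcal B:D\to L(V,V^*)$ is measurable, meaning that $\langle\mathcal B\phi,\phi'\rangle$ is measurable for all $\phi,\phi'\in V$. We assume that, for some $C,\alpha>0$ and $\lambda\ge0$, almost everywhere,
$$\|\mathcal B\phi\|_{V^*}\le C\|\phi\|_V,\qquad \langle\mathcal B\phi,\phi\rangle\ge\alpha\|\phi\|_V^2-\lambda\|\phi\|_H^2,\qquad\forall\phi\in V. \tag{4}$$

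### 3.1. The state space

Let $e:=(1,1)$ and let
$$\Gamma:=\big(\{0\}\times(0,A)\big)\cup\big((0,T)\times\{0\}\big),$$
endowed with the length measure. For $x\in\Gamma$, the characteristic $\sigma\mapsto x+\sigma e$ leaves $D$ at a time $\theta(x)\in(0,A]$. The map $(\sigma,x)\mapsto x+\sigma e$ is injective, and on each side of $\Gamma$ it is affine with Jacobian $\pm1$. It sends $\{0<\sigma<\theta(x)\}$ onto $D\setminus\{t=a\}$, and $\sigma=\min(t,a)$. Writing $y^x(\sigma):=y(x+\sigma e)$, we therefore have, for integrable $\varphi$,
$$\int_D\varphi\,da\,dt=\int_\Gamma\int_0^{\theta(x)}\varphi^x(\sigma)\,d\sigma\,dx. \tag{5}$$

As in [3], $W(D)$ is the space of $y\in L^2(D;V)$ whose distributional derivative $\partial y$ lies in $L^2(D;V^*)$. The space $W(0,\theta)$ is defined in the Appendix. The next lemma is the familiar description of weak derivatives along lines.

**Lemma 3.1.** *Let $y\in L^2(D;V)$ and $w\in L^2(D;V^*)$. Then $\partial y=w$ if and only if, for a.a. $x\in\Gamma$, we have $y^x\in W(0,\theta(x))$ and $\dot y^x=w^x$.*

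*Proof.* If $\varphi\in C_0^\infty(D)$, then $\varphi^x\in C_0^\infty(0,\theta(x))$ and $\dot\varphi^x=(\partial\varphi)^x$. So the condition is sufficient, by (5).

Conversely, let $\partial y=w$. Take an open rectangle $I\times S\subset\{0<\sigma<\theta(x)\}$, with $S$ contained in one side of $\Gamma$. Testing with $\varphi(\sigma)\chi(x)$, where $\varphi\in C_0^\infty(I)$ and $\chi\in C_0^\infty(S)$ is arbitrary, gives
$$\int_I(\dot\varphi\,y^x+\varphi\,w^x)\,d\sigma=0\qquad\text{for a.a. }x\in S.$$
Letting $\varphi$ run through a countable $C^1$-dense subset of $C_0^\infty(I)$, we get $\dot y^x=w^x$ on $I$ for a.a. $x\in S$. Countably many such rectangles cover $\{0<\sigma<\theta(x)\}$, and the result follows. $\square$

By Proposition A.1(i), we may and do take $y\in W(D)$ to be continuous, with values in $H$, on almost every closed characteristic. This defines its traces a.e. on every horizontal or vertical segment of $\overline D$. They are measurable, being a.e. limits in $H$ of averages of $y$ along characteristics. Our state space is $\mathcal W:=\{y\in W(D):\ y|_\Gamma\in L^2(\Gamma;H)\}$, with the norm
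$$\|y\|_{\mathcal W}^2:=\|y\|^2_{L^2(D;V)}+\|\partial y\|^2_{L^2(D;V^*)}+\|y\|^2_{L^2(\Gamma;H)}. \tag{6}$$

**Lemma 3.2.** (i) *A function $y\in W(D)$ belongs to $\mathcal W$ if and only if $y(T,\cdot)$ and $y(\cdot,A)$ are square integrable. In that case, for every $\tau\in[0,T]$,*
$$\|y(\tau,\cdot)\|^2_{L^2(0,A;H)}+\|y(\cdot,A)\|^2_{L^2(0,\tau;H)}\le\|y\|^2_{\mathcal W}. \tag{7}$$
(ii) *For $z,q\in\mathcal W$ and every $\tau\in[0,T]$,*
$$\int_0^A(z,q)(\tau,a)\,da=\int_0^A(z,q)(0,a)\,da+\int_0^\tau b_{z,q}(t)\,dt, \tag{8}$$
*where $b_{z,q}\in L^1(0,T)$ is given by*
$$b_{z,q}(t):=\int_0^A\big[\langle\partial z,q\rangle+\langle\partial q,z\rangle\big](t,a)\,da+(z,q)(t,0)-(z,q)(t,A). \tag{9}$$

*Proof.* Both (7) and (8) are clear for $\tau=0$. Let $\tau>0$ and $z,q\in W(D)$. Apply Lemma 3.1 and Proposition A.1(i) on almost every characteristic segment crossing $(0,\tau)\times(0,A)$. The value of $(z,q)$ at the exit point equals its value at the entry point plus the integral of $\langle\partial z,q\rangle+\langle\partial q,z\rangle$ along the segment.

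The entry points fill the sides $t=0$ and $a=0$, and the exit points fill the sides $t=\tau$ and $a=A$. The correspondence between them preserves length, because $a-t$ is an arclength parameter on both sets.

Now integrate over all segments, first with $z=q=y$. The boundary terms are nonnegative, and the interior term is at most $\|y\|^2_{L^2(D;V)}+\|\partial y\|^2_{L^2(D;V^*)}$ in absolute value. This gives (i). For $z,q\in\mathcal W$ all terms are then integrable, and the same integration gives (ii). $\square$

*Remark 3.3.* The space $\mathcal W$ is smaller than $W(D)$. For $0\ne\phi\in V$, the function $y=(A-a+t)^{-1/2}\phi$ belongs to $L^2(D;V)$ and satisfies $\partial y=0$, but $y(0,\cdot)\notin L^2(0,A;H)$. This effect of short characteristics is well known in transport theory [2, 7]. Thus the boundary traces in [3, Lemma 3.3] require $\mathcal W$ in place of $W(D)$. Nothing is lost, since solutions lie in $\mathcal W$.

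### 3.2. Existence and uniqueness of solution

**Theorem 3.4.** *Assume (4). For $f\in L^2(D;V^*)$ and $y_\Gamma\in L^2(\Gamma;H)$, the problem*
$$\partial y+\mathcal By=f,\qquad y|_\Gamma=y_\Gamma, \tag{10}$$
*has a unique solution in $W(D)$. It belongs to $\mathcal W$ and, with $c$ depending only on $A,C,\alpha,\lambda$,*
$$\|y\|_{\mathcal W}\le c\big(\|f\|_{L^2(D;V^*)}+\|y_\Gamma\|_{L^2(\Gamma;H)}\big). \tag{11}$$
*Likewise, the backward equation $-\partial q+\mathcal B^*q=f$, with square integrable $H$-valued data on the sides $t=T$ and $a=A$, has a unique solution in $W(D)$, and it belongs to $\mathcal W$.*

*Proof.* Outside $D$, extend $f$ by zero and $\mathcal B$ by the Riesz isomorphism $V\to V^*$. Then (4) still holds, with constants $\max(C,1)$, $\min(\alpha,1)$ and $\lambda$. In the separable Gelfand triple
$$L^2(\Gamma;V)\subset L^2(\Gamma;H)\subset L^2(\Gamma;V^*),$$
consider the standard parabolic problem
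$$\dot Y+\mathbb B(\sigma)Y=F\ \text{ on }(0,A),\qquad Y(0)=y_\Gamma, \tag{12}$$
where $(\mathbb B(\sigma)\Phi)(x):=\mathcal B(x+\sigma e)\Phi(x)$ and $F(\sigma)(x):=f(x+\sigma e)$. By Fubini's theorem, $\mathbb B$ is measurable and satisfies (4) in this triple, and the $L^2$ norm of $F$ equals that of $f$. Proposition A.1(ii) provides a solution $Y$.

Regard $Y$ and $Z:=F-\mathbb BY$ as square integrable functions of $(\sigma,x)$. By (12) and Fubini's theorem,
$$Y(\sigma,x)=y_\Gamma(x)+\int_0^\sigma Z(s,x)\,ds\qquad\text{for a.a. }(\sigma,x).$$
Hence, by Lemma 3.1, the function $y(x+\sigma e):=Y(\sigma,x)$ belongs to $W(D)$ and solves (10). By (5), the estimate for $Y$ gives (11).

The difference of two solutions solves a homogeneous parabolic problem on almost every characteristic, so it vanishes by Proposition A.1(ii).

Finally, the reflection $(t,a)\mapsto(T-t,A-a)$ turns the backward problem into one of the form (10). It preserves $\mathcal W$ by Lemma 3.2(i). $\square$

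## 4. OPTIMALITY CONDITION

We now make the following assumptions. The bounds in (A1) and (A3) hold for a.a. $(t,a)$, with constants that are uniform for $u$ in bounded subsets of $U$.

- **(A1)** $\mathcal A:D\times U\to L(V,V^*)$ is measurable in $(t,a)$ and $C^1$ in $u$. It satisfies (4), and $\|\mathcal A_u\|\le C$.
- **(A2)** $\xi_i\in W(0,A)$ for $i=1,\dots,r$.
- **(A3)** $\ell:D\times U\times H\to\mathbb R$ is measurable in $(t,a)$ and $C^1$ in $(u,y)$, with $\ell(\cdot,\cdot,0,0)\in L^1(D)$ and
$$\|\ell_y\|_H\le C(1+\|y\|_H),\qquad\|\ell_u\|_{U^*}\le C(1+\|y\|_H^2).$$
- **(A4)** $h_0,h_1:H\to\mathbb R$ are $C^1$, and $\|h_j'(y)\|_H\le C(1+\|y\|_H)$.

For a problem with finite cost, (A1)–(A3) follow from hypotheses (H5)–(H9) of [3]. Indeed, if a map and its derivative have a modulus of continuity $\omega$, then Taylor's formula with an increment of length $\delta$ bounds the derivative by $(1+1/\delta)\,\omega(\delta)$. So $\mathcal A_u$, $\ell_u$ and $\ell_y$ are bounded under those hypotheses. Assumption (A4) is (H10) with a growth bound added.

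### 4.1. Preliminary results

By Theorem 3.4, each $u\in\mathcal U$ has a unique state $y[u]\in\mathcal W$, and its cost is finite by (7), (A3) and (A4).

Regard $\xi_i$ as a function on $D$ that does not depend on $t$. By Lemma 3.1, $\xi_i\in\mathcal W$ and $\partial\xi_i=\dot\xi_i$. Formula (8) with $q=\xi_i$ shows that $G_iz$ is absolutely continuous for every $z\in\mathcal W$. By (7), the linear map $G_i:\mathcal W\to C([0,T])$ is bounded.

Fix $u\in\mathcal U$ and $y=y[u]$. From now on, $\mathcal A$, $\mathcal A_u$, $\ell_u$, $\ell_y$, $h_0'$ and $h_1'$ are evaluated along $(u,y)$. The functions $\ell_y$, $h_0'$ and $h_1'$ are square integrable. We set $L:=\partial+\mathcal A$, $L^*:=-\partial+\mathcal A^*$ and
$$J_yz:=\int_D(\ell_y,z)\,da\,dt+\int_0^A(h_0',z(T,a))\,da+\int_0^T(h_1',z(t,A))\,dt. \tag{13}$$
For $v\in\mathcal U$, let $z[v]\in\mathcal W$ be the solution of
$$Lz=-(\mathcal A_uv)y,\qquad z|_\Gamma=0, \tag{14}$$
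and put $J'(v):=\int_D\ell_uv\,da\,dt+J_yz[v]$. Both $z[v]$ and $J'(v)$ are linear in $v$.

**Lemma 4.1.** *Let $v\in\mathcal U$ and $y_\varepsilon:=y[u+\varepsilon v]$. As $\varepsilon\downarrow0$,*
$$y_\varepsilon=y+\varepsilon z[v]+o(\varepsilon)\ \text{ in }\mathcal W,\qquad J(u+\varepsilon v,y_\varepsilon)=J(u,y)+\varepsilon J'(v)+o(\varepsilon). \tag{15}$$

*Proof.* Let $z:=z[v]$, $z_\varepsilon:=(y_\varepsilon-y)/\varepsilon$ and $\mathcal A_\varepsilon:=\mathcal A(\cdot,\cdot,u+\varepsilon v)$. Then $z_\varepsilon-z$ vanishes on $\Gamma$, and
$$(\partial+\mathcal A_\varepsilon)(z_\varepsilon-z)=\Big(\mathcal A_uv-\frac{\mathcal A_\varepsilon-\mathcal A}{\varepsilon}\Big)y-(\mathcal A_\varepsilon-\mathcal A)z .$$
By (A1) and dominated convergence, the right-hand side tends to zero in $L^2(D;V^*)$. The constant in (11) is uniform for $\varepsilon\le1$, so $z_\varepsilon\to z$ in $\mathcal W$.

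By (7), every sequence $\varepsilon\downarrow0$ has a subsequence along which $z_\varepsilon$, $z_\varepsilon(T,\cdot)$ and $z_\varepsilon(\cdot,A)$ converge a.e. in $H$, with square integrable majorants. Along it, the difference quotients of the three integrands in (1) converge a.e. to the corresponding integrands of $J'(v)$. They have integrable majorants by the mean value theorem, (A3) and (A4). Dominated convergence gives the second expansion. $\square$

### 4.2. Optimality conditions

Following [3], we write a finite nonnegative measure on $[0,T]$ as $d\mu_i$, with $\mu_i$ nondecreasing and $\mu_i(T)=0$. Atoms at $0$ and $T$ are allowed, and
$$d\mu_i([t,T])=-\mu_i(t)\qquad\text{for }t=0\text{ and for a.a. }t\in(0,T). \tag{16}$$

*Definition 4.2.* Let $\beta\ge0$ and let $\mu=(\mu_1,\dots,\mu_r)$ be as above. The *alternative costate* is the unique solution $p^1\in\mathcal W$, given by Theorem 3.4, of
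$$\begin{cases}L^*p^1=\beta\ell_y+\sum_i\mu_i(t)\,L^*\xi_i,\\[2pt] p^1(T,\cdot)=\beta h_0',\\[2pt] p^1(\cdot,A)=\beta h_1'+\sum_i\mu_i\,\xi_i(A).\end{cases} \tag{17}$$
Here $L^*\xi_i=\mathcal A^*\xi_i-\dot\xi_i\in L^2(D;V^*)$. The *costate* and the multipliers of the initial and birth conditions are
$$p(t,a):=p^1(t,a)-\sum_i\mu_i(t)\xi_i(a),\qquad\psi_0:=p(0,\cdot),\qquad\psi_1:=p(\cdot,0). \tag{18}$$

Thus $p\in L^2(D;V)$, $\psi_0\in L^2(0,A;H)$ and $\psi_1\in L^2(0,T;H)$. Moreover, $p(T,\cdot)=\beta h_0'$ and $p(\cdot,A)=\beta h_1'$. These are the relations (110)–(112) of [3]. The next lemma says that the Lagrangian is stationary with respect to the state.

**Lemma 4.3.** *For every $z\in\mathcal W$,*
$$\beta J_yz+\sum_i\int_{[0,T]}G_iz\,d\mu_i=\int_D\langle Lz,p\rangle\,da\,dt+\int_0^A(z(0,a),\psi_0)\,da+\int_0^T(z(t,0),\psi_1)\,dt. \tag{19}$$

*Proof.* Integrate (8), with $q=\xi_i$, against $d\mu_i(\tau)$. By Fubini's theorem and (16),
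$$\int_{[0,T]}G_iz\,d\mu_i=-\mu_i(0)\,(G_iz)(0)-\int_0^T\mu_i\,b_{z,\xi_i}\,dt .$$
Sum over $i$, and add (8) with $q=p^1$ and $\tau=T$:
$$\beta\int_0^A(h_0',z(T,a))\,da+\sum_i\int_{[0,T]}G_iz\,d\mu_i=\int_0^A(z(0,a),\psi_0)\,da+\int_0^T\Big(b_{z,p^1}-\sum_i\mu_ib_{z,\xi_i}\Big)dt .$$
The integrand in (9) equals $\langle Lz,q\rangle-\langle L^*q,z\rangle$. Hence, by (17) and (18),
$$b_{z,p^1}-\sum_i\mu_ib_{z,\xi_i}=\int_0^A\big[\langle Lz,p\rangle-\beta(\ell_y,z)\big]da+(z(t,0),\psi_1)-\beta(h_1',z(t,A)).$$
Substituting this in the previous equality gives (19). $\square$

The Hamiltonian is
$$\mathcal H(t,a,u,y,\beta,p):=\beta\ell(t,a,u,y)-\langle\mathcal A(t,a,u)y,p\rangle. \tag{20}$$

**Theorem 4.4.** *Assume (A1)–(A4). Let $u$ be a local solution of (1)–(3), with state $y$. Then there exist $\beta\in\{0,1\}$ and nondecreasing functions $\mu_1,\dots,\mu_r$ vanishing at $T$, with $(\beta,d\mu)\ne0$, such that*
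$$\int_{[0,T]}(G_iy-M_i)\,d\mu_i=0,\qquad i=1,\dots,r, \tag{21}$$
*and such that the costate $p$ given by (17)–(18) satisfies*
$$\int_D\mathcal H_u(t,a,u,y,\beta,p)\,(\hat u-u)\,da\,dt\ge0,\qquad\forall\hat u\in K_{\mathcal U}. \tag{22}$$

*Proof.* Put $\gamma_i:=G_iy-M_i\le0$. In $\mathbb R\times C([0,T])^r$, consider the convex set
$$\mathcal C:=\Big\{\big(J'(v),\,(\gamma_i+G_iz[v])_{i=1}^r\big):\ v\in K_{\mathcal U}-u\Big\}$$
and the open convex cone $\mathcal N$ of points whose components are all strictly negative.

These sets are disjoint. Indeed, suppose that some $v$ gives a point of $\mathcal N$. For small $\varepsilon>0$, the control $u+\varepsilon v$ lies in $K_{\mathcal U}$ and, by Lemma 4.1, has a smaller cost than $u$. It is also feasible, because, uniformly on $[0,T]$,
$$G_iy_\varepsilon-M_i=(1-\varepsilon)\gamma_i+\varepsilon\big(\gamma_i+G_iz[v]\big)+o(\varepsilon)<0 .$$
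This contradicts local optimality.

Since $\mathcal N$ is an open convex cone, the Hahn–Banach theorem gives a nonzero continuous linear form that is nonpositive on $\mathcal N$ and nonnegative on $\mathcal C$. By the Riesz representation theorem it is a pair $(\beta,d\mu)$, with $\beta\ge0$ and $d\mu_i\ge0$. After scaling, $\beta\in\{0,1\}$. Thus
$$\beta J'(v)+\sum_i\int_{[0,T]}\big(\gamma_i+G_iz[v]\big)\,d\mu_i\ge0,\qquad\forall v\in K_{\mathcal U}-u. \tag{23}$$
Taking $v=0$ gives (21), since every $\gamma_i$ is nonpositive. By (21), and by (19) with $z=z[v]$, the left-hand side of (23) equals
$$\int_D\big[\beta\ell_uv-\langle(\mathcal A_uv)y,p\rangle\big]\,da\,dt .$$
This proves (22). $\square$

*Remark 4.5.* The growth bound in (A4) cannot be dropped. Take $T>A$, $V=H=\mathbb R$, and let $\mathcal A$, $f$, $\ell$, $h_1$ and $y_0$ vanish. Let $h_0(y)=\sin(y^3)$, and impose the single inactive constraint $\xi_1=0$, $M_1=1$. Every control is optimal, and (21) forces $\mu=0$ and $\beta=1$.

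Choose $y_1$ so that $y(T,a)=y_1(T-a)$ equals $(2\pi n)^{1/3}$ on disjoint subsets of $(A/2,A)$ of measure proportional to $n^{-2}$, $n\ge1$, and let $y_1$ vanish elsewhere. Then $y_1\in L^2(0,T)$, but $h_0'(y(T,\cdot))\notin L^2(A/2,A)$. The costate would be constant along characteristics, so it cannot belong to $L^2(D)$.

We used the growth bounds only to know that the cost is finite, that $\ell_y$, $h_0'$, $h_1'$ are square integrable, and that the cost has the expansion (15). The proof in [3] uses the same facts, in its formulas (94) and (110). Our proof therefore applies under any other assumptions that ensure them.

*Remark 4.6.* Theorem 4.4 is [3, Theorem 4.8] with two misprints corrected. The term $-M_i$ in (21) is missing from [3, (117)], although it is present in [3, (97), (102)]. The minus sign in (20) is the one imposed by the Lagrangian [3, (103)] and the costate equation, whereas [3, (113)] has a plus sign.

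The theorem in [3] also assumes that the cone [3, (100)] has nonempty relative interior. This always holds, since that cone contains all nonnegative elements of $C([0,T])^r$.

## APPENDIX A. STANDARD PARABOLIC CASE

The following results of J.-L. Lions can be found in [8, Chapter XVIII] and [12, Chapters 1 and 3]. Here $(V,H,V^*)$ is any Gelfand triple of separable Hilbert spaces, $\theta>0$, and
$$W(0,\theta):=\{z\in L^2(0,\theta;V):\ \dot z\in L^2(0,\theta;V^*)\}.$$

**Proposition A.1.** (i) *Every element of $W(0,\theta)$ has a representative in $C([0,\theta];H)$. For $z,q\in W(0,\theta)$ and $\sigma\in[0,\theta]$,*
$$(z(\sigma),q(\sigma))=(z(0),q(0))+\int_0^\sigma\big[\langle\dot z,q\rangle+\langle\dot q,z\rangle\big]\,ds .$$
(ii) *Let $\mathcal B:(0,\theta)\to L(V,V^*)$ be measurable and satisfy (4). For $F\in L^2(0,\theta;V^*)$ and $z_0\in H$, there is a unique $z\in W(0,\theta)$ with $\dot z+\mathcal Bz=F$ and $z(0)=z_0$. Moreover, with $c$ depending only on $\theta,C,\alpha,\lambda$,*
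$$\|z\|_{L^2(0,\theta;V)}+\|\dot z\|_{L^2(0,\theta;V^*)}\le c\big(\|F\|_{L^2(0,\theta;V^*)}+\|z_0\|_H\big).$$

## REFERENCES

[1] M. S. Aronna, J. F. Bonnans, and A. Kröner. State-constrained control-affine parabolic problems I: first and second order necessary optimality conditions. arXiv:1906.00237.

[2] C. Bardos. Problèmes aux limites pour les équations aux dérivées partielles du premier ordre à coefficients réels; théorèmes d'approximation; application à l'équation de transport. *Ann. Sci. École Norm. Sup. (4)*, 3:185–233, 1970.

[3] J. F. Bonnans and J. Gianatti. Optimal control of an age-structured system with state constraints. Preprint hal-02164310v1, 2019. Journal version: Optimal control of state constrained age-structured problems. *SIAM J. Control Optim.*, 58(4):2206–2235, 2020.

[4] J. F. Bonnans and P. Jaisson. Optimal control of a parabolic equation with time-dependent state constraints. *SIAM J. Control Optim.*, 48(7):4550–4571, 2010.

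[5] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[6] M. Brokate. Pontryagin's principle for control problems in age-dependent population dynamics. *J. Math. Biol.*, 23(1):75–101, 1985.

[7] M. Cessenat. Théorèmes de trace $L^p$ pour des espaces de fonctions de la neutronique. *C. R. Acad. Sci. Paris Sér. I*, 299:831–834, 1984.

[8] R. Dautray and J.-L. Lions. *Mathematical Analysis and Numerical Methods for Science and Technology*, Vol. 5. Springer, 1992.

[9] A. Ya. Dubovitskii and A. A. Milyutin. Extremum problems in the presence of restrictions. *USSR Comput. Math. Math. Phys.*, 5(3):1–80, 1965.

[10] G. Feichtinger, G. Tragler, and V. M. Veliov. Optimality conditions for age-structured control systems. *J. Math. Anal. Appl.*, 288(1):47–68, 2003.

[11] M. G. Garroni and M. Langlais. Age-dependent population diffusion with external constraint. *J. Math. Biol.*, 14(1):77–94, 1982.

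[12] J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I. Springer, 1972.

[13] N. P. Osmolovskii and V. M. Veliov. Optimal control of age-structured systems with mixed state-control constraints. *J. Math. Anal. Appl.*, 455(1):396–421, 2017.

[14] G. F. Webb. *Theory of Nonlinear Age-Dependent Population Dynamics*. Marcel Dekker, 1985.

[15] J. Yu, L. S. Wang, and Y. Liang. Bilinear control of age–space structured populations. arXiv:2607.01347, 2026.
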